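# The Frontier of Adaptive and Discounted Regret (every forecaster pays its share)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, all the adaptive regret guarantees that can hold together in prediction with expert advice with bounded losses. They form a family indexed by one sequence of numbers. Each member is achieved by an efficient forecaster, and every forecaster is dominated by some member on all intervals at once. For guarantees that do not depend on the origin of time, a single number indexes the frontier, simultaneously for all unimodal discounts. This gives the minimax discounted regret for an unknown horizon, for every such discount. Both results rest on one lower bound for the generalized regret. The characterization of adaptive regret extends to shifting comparators, general convex sets, and hierarchical time-selection functions.

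## 1 Introduction

In prediction with expert advice, a forecaster repeatedly spreads a unit of weight over $d$ experts, observes their losses, and pays the weighted average. When the environment changes, the regret over the whole game says little. One then measures it on intervals of time (*adaptive regret* [2]) or with weights that fade (*discounted regret* [3, Section 2.11]). Cesa-Bianchi, Gaillard, Lugosi and Stoltz [1] showed that these criteria, together with shifting regret, are instances of one generalized regret, which the fixed-share algorithm [4] controls. Their tuning depends on the instance, for example on the length of the intervals. This leaves a basic question: which guarantees can one forecaster offer at the same time?

For the mix loss, Adamskiy, Koolen, Chernov and Vovk [5] gave a complete answer on intervals. Every forecaster is dominated by fixed share with some sequence of sharing rates. To our knowledge, no such description was available for bounded linear losses. Strongly adaptive forecasters [6, 7, 8] have regret of order $\sqrt{|I|\ln(dT)}$ on each interval $I\subseteq[1,T]$, and a factor $\sqrt{\ln T}$ remains in the most recent bounds; see [9, 10]. Lower bounds are known for the conflict between a distinguished expert and the best one [11, 12, 13]. They show that some such factor is needed, but they do not tell which intervals must bear it. For shifting regret alone there is no conflict [14, 15].

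The picture for a discount $\beta$ is also incomplete. With a known horizon, regret of order $\|\beta\|_2\sqrt{\ln d}$ is achievable [3]. Without it, [1] obtains about $\sqrt{\|\beta\|_1}$ for $\beta\le1$, and points out the gap. Discounts of product form are treated in [16], and exponential discounts with an unknown factor in [17, 18].

In this paper we answer both questions up to universal constants. The adaptive regret guarantees that can be achieved are exactly those that dominate

$$\min\Bigg\{|I|,\ \sum_{t\in I}b_t+\sqrt{|I|\ln\Big(d+\frac1{|I|\min_{t\in I}b_t^2}\Big)}\Bigg\}$$

for some sequence $(b_t)$. One may read $b_t$ as a toll. Every interval containing round $t$ pays it, and in exchange the forecaster reacts faster around that round. The main point is that such tolls can be extracted from an arbitrary forecaster. A constant toll plays the same role for all unimodal discounts. In particular, the cost of not knowing the horizon is governed by $\|\beta\|_1^2/\|\beta\|_2^2$. For the hyperbolic discount $1/k$ cut at age $N$, the minimax regret with two experts is of order $\ln\ln\ln N$.

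## 2 Preliminaries

Let $d\ge2$ and let $\Delta_d$ be the simplex. The game has no fixed horizon. For each round $t=1,2,\dots$,

1. the forecaster chooses $\hat p_t\in\Delta_d$;
2. the environment chooses $\ell_t\in[0,1]^d$;
3. the forecaster incurs the regret $r_{i,t}=\hat p_t^\top\ell_t-\ell_{i,t}$ against expert $i$.

The generalized regret of [1] is $\sum_t\beta_t(\hat p_t-q_t)^\top\ell_t$, where $\beta_t\ge0$ and $q_t\in\Delta_d$. We keep $q_t$ constant until Section 7. For a given forecaster and summable weights $\beta$, define

$$\mathcal R(\beta)=\sup_{\ell_1,\ell_2,\dots}\ \max_i\sum_t\beta_t\,r_{i,t}.$$

For a finite set of rounds $I$, let $\mathcal R(I)=\mathcal R(\mathbf 1_I)$. A randomized forecaster facing an oblivious environment is covered by taking $\hat p_t$ to be its mean.

Intervals are finite and nonempty. An interval is *dyadic* if it has the form $[k2^j,(k+1)2^j)$ with $j\ge0$. The letters $c$ and $C$ denote positive universal constants, which we do not optimize. For a sequence $a$ we write $a(I)=\sum_{t\in I}a_t$. We often use that, for all $y>0$,

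$$\sum_{j\in\mathbb Z}\min\big\{y2^{j/2},\,1/(y2^{j/2})\big\}\le7. \tag{1}$$

The first lemma is the classical obstruction for a single sequence of weights. Its grouping argument is that of Montgomery-Smith [19].

**Lemma 1.** *Every forecaster satisfies $\mathcal R(\beta)\ge\|\beta\|_2/3$. Moreover, $\mathcal R(\beta)\ge\frac15\sum_t\beta_t\varepsilon_t$ whenever $\varepsilon_t\in[0,1]$ and $\sum_t\varepsilon_t^2\le\ln d$.*

*Proof.* It suffices to consider finitely many rounds, with zero losses elsewhere. Split them into at most $n=\lfloor\log_2d\rfloor$ groups. Give each expert a sign $s_G$ for each group $G$, so that all sign patterns occur. In a round $t\in G$, its loss is $(1-s_GW_t)/2$, where the $W_t$ are independent fair signs. By Khintchine's inequality, the expected weighted regret against the best expert is

$$\frac12\sum_G\mathbb E\Big|\sum_{t\in G}\beta_tW_t\Big|\ge\frac1{\sqrt8}\sum_G\|\beta\mathbf 1_G\|_2 .$$

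A single group gives the first claim. For the second, close a group as soon as its sum of $\varepsilon_t^2$ reaches $2$. Since $\ln d<2n$, there are at most $n$ groups, each with sum at most $3$. The Cauchy–Schwarz inequality gives $\sum_t\beta_t\varepsilon_t\le\sqrt3\sum_G\|\beta\mathbf 1_G\|_2$. ∎

## 3 A lower bound for the generalized regret

Our main tool bounds many regrets at once. The environment may favor expert 1 slightly, according to one of several patterns $\varepsilon^\theta$, and pattern $\theta$ is judged with the weights $\beta^\theta$. It may also use no pattern, and the forecaster is then judged against expert 2 on a set $J$. A predictable correction to the losses makes all predictions equally good on average.

**Lemma 2.** *Let $J$ be a finite set of rounds and $\Theta$ a finite set. For each $\theta\in\Theta$, fix summable weights $\beta^\theta$, a sequence $\varepsilon^\theta$ in $[0,1]$ that vanishes outside $J$, and numbers $w_\theta,\delta_\theta\ge0$. Every forecaster satisfies*

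$$\mathcal R(J)+\sum_\theta w_\theta\,\mathcal R(\beta^\theta)\ \ge\ \frac12\sum_\theta w_\theta\sum_{t\in J}\beta^\theta_t\big(\varepsilon^\theta_t-\delta_\theta-Y^\theta_t\big),$$

*where*

$$Y^\theta_t=\sum_{\theta':\ \varepsilon^{\theta'}_t>\delta_\theta}w_{\theta'}\,\beta^{\theta'}_t\,\varepsilon^{\theta'}_t\,\exp\big\langle\varepsilon^\theta,\varepsilon^{\theta'}\big\rangle .$$

*Proof.* Let $(W_t)_{t\in J}$ be independent signs, with mean $0$ under $\mathbb P_0$ and mean $\varepsilon^\theta_t$ under $\mathbb P_\theta$. The likelihood ratio before round $t$ is $\Lambda^\theta_t=\prod_{s\in J,\,s<t}(1+\varepsilon^\theta_sW_s)$. Define

$$\mu_t=\frac{\sum_\theta w_\theta\beta^\theta_t\Lambda^\theta_t\varepsilon^\theta_t}{1+\sum_\theta w_\theta\beta^\theta_t\Lambda^\theta_t}\in[0,1],\qquad\text{so that}\qquad \mu_t=\sum_\theta w_\theta\beta^\theta_t\Lambda^\theta_t(\varepsilon^\theta_t-\mu_t). \tag{2}$$

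For $t\in J$ let $g_t=(W_t-\mu_t)/2$. Expert 1 has loss $(1-g_t)/2$ and all the others have loss $(1+g_t)/2$. Outside $J$ the losses are zero. Then $r_{1,t}=(1-\hat p_{1,t})g_t$ and $r_{2,t}=-\hat p_{1,t}\,g_t$.

A worst-case regret is at least an expected one. Conditioning on the past gives

$$\mathcal R(J)\ge\frac12\,\mathbb E_0\sum_{t\in J}\hat p_{1,t}\,\mu_t,\qquad \mathcal R(\beta^\theta)\ge\frac12\,\mathbb E_0\sum_{t\in J}(1-\hat p_{1,t})\,\beta^\theta_t\Lambda^\theta_t(\varepsilon^\theta_t-\mu_t).$$

We add these inequalities with coefficients $1$ and $w_\theta$. By (2), the predictions cancel, and the right-hand side becomes

$$\frac12\,\mathbb E_0\sum_{t\in J}\mu_t=\frac12\sum_\theta w_\theta\sum_{t\in J}\beta^\theta_t\big(\varepsilon^\theta_t-\mathbb E_\theta\,\mu_t\big).$$

It remains to show that $\mathbb E_\theta\,\mu_t\le\delta_\theta+Y_t^\theta$. In the ratio defining $\mu_t$, the indices $\theta'$ with $\varepsilon^{\theta'}_t\le\delta_\theta$ contribute at most $\delta_\theta$. For the others, bound the denominator from below by $1$ and use

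$$\mathbb E_\theta\,\Lambda^{\theta'}_t=\prod_{s<t}\big(1+\varepsilon^\theta_s\varepsilon^{\theta'}_s\big)\le\exp\big\langle\varepsilon^\theta,\varepsilon^{\theta'}\big\rangle.\qquad∎$$

## 4 Adaptive regret

For a sequence of tolls $b_t\in(0,1]$, let $b_I=\min_{t\in I}b_t$ and

$$\Phi_b(I)=\min\Bigg\{|I|,\ b(I)+\sqrt{|I|\ln\Big(d+\frac1{|I|\,b_I^2}\Big)}\Bigg\}.$$

**Theorem 1.**
*(a) For every sequence $b$, Algorithm 1 satisfies $\mathcal R(I)\le C\,\Phi_b(I)$ for all intervals $I$.*
*(b) For every forecaster there is a sequence $b$ such that $\mathcal R(I)\ge c\,\Phi_b(I)$ for all intervals $I$.*

Thus any forecaster can be replaced by an instance of Algorithm 1 while losing at most a universal factor on each interval.

The algorithm is built from known parts: the covering intervals of [6], the cascade of time scales of Kapralov and Panigrahy [12], and the asymmetric Prod update of [11, 20]. What is new in part (a) is the tuning. In the algorithm and its analysis, dyadic intervals are subsets of $\{1,2,\dots\}$. Round $t$ lies in $1+\lfloor\log_2t\rfloor$ of them, and each costs $O(d)$ operations.

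> **Algorithm 1.**
>
> **Initialization.** For each dyadic $D$, let $w_D=\min\{1,|D|b_D^2\}$, $\eta_D=\min\{1/2,\sqrt{\ln(2/w_D)/|D|}\}$ and $y_D=w_D$. Let $h_{D,t}$ be the predictions of exponential weights, run on $D$ and tuned for $|D|$ rounds.
>
> **For** each round $t$:
> 1. Let $p$ be uniform.
> 2. For each dyadic $D\ni t$, from the longest to the shortest, set $p_{D,t}=p$ and then $p\leftarrow(p+y_Dh_{D,t})/(1+y_D)$.
> 3. Predict $\hat p_t=p$ and observe $\ell_t$.
> 4. For each dyadic $D\ni t$, multiply $y_D$ by $1+\eta_D(p_{D,t}-h_{D,t})^\top\ell_t$.

*Proof of Theorem 1(a).* Fix $D$. Let $x_t=(p_{D,t}-h_{D,t})^\top\ell_t$, and let $\alpha_t$ be the value of $y_D/(1+y_D)$ in round $t$. If $y$ is the final value of $y_D$, then

$$\ln\frac{1+y}{1+w_D}=\sum_{t\in D}\ln(1+\eta_D\alpha_tx_t)\le\eta_D\sum_{t\in D}\alpha_tx_t .$$

The left-hand side is at least $-w_D$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it is also at least $\ln(w_D/2)+\eta_D\sum_tx_t-\eta_D^2|D|$. Therefore

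$$-\sum_{t\in D}\alpha_tx_t\le2w_D\sqrt{|D|},\qquad\sum_{t\in D}(1-\alpha_t)x_t\le2\sqrt{|D|\ln(2/w_D)}. \tag{3}$$

When $\eta_D=1/2$, the second bound holds because its right-hand side is at least $|D|$.

The first sum in (3) is the loss that the step for $D$ adds to the loss of its input. The second is the excess loss of its output over $h_D$. Exponential weights has regret at most $\sqrt{|D|\ln d}$ on $D$ [3]. Hence

$$\mathcal R(D)\le\sqrt{|D|\ln d}+2\sqrt{|D|\ln(2/w_D)}+2\sum_{D'\subsetneq D}w_{D'}\sqrt{|D'|}.$$

Spread each term of the last sum evenly over the rounds of $D'$. By (1), that sum is at most

$$\sum_{t\in D}\sum_j\min\{2^{-j/2},2^{j/2}b_t^2\}\le7\,b(D).$$

An interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. For each of them, $\ln(2/w_D)\le2\ln\big(d+1/(|I|b_I^2)\big)+\ln(|I|/|D|)$. Summing over these intervals, and using $\mathcal R(I)\le|I|$, gives the claim. ∎

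*Proof of Theorem 1(b).*

**Step 1: candidate tolls.** For $j,k\ge0$, consider the intervals of rounds that start in $[k2^j,(k+1)2^j)$ and have length in $[2^j,2^{j+1})$. If this class is nonempty, choose as its *representative* a member $I$ that minimizes $\mathcal R$. We say that $I$ has scale $j$. All members of the class lie in $I^+=[k2^j,(k+3)2^j)$. A round belongs to at most three sets $I^+$ of each scale.

With $K=2^{12}$, define

$$\varepsilon_I=\frac{K\mathcal R(I)}{|I|},\qquad\lambda_I=\varepsilon_I\sqrt{|I|},\qquad v_I=\varepsilon_I\,e^{-5\lambda_I^2}\le|I|^{-1/2}.$$

Lemma 1 gives $\lambda_I\ge1$. Let $\mathcal I$ be the family of representatives with $\varepsilon_I\le1$, and put

$$a_t=\sum_{I\in\mathcal I:\ t\in I^+}v_I .$$

**Step 2: every interval pays them.** We claim that

$$a(J)\le24000\,\mathcal R(J)\qquad\text{for all intervals }J. \tag{4}$$

By monotone convergence, we may replace $\mathcal I$ by a finite subfamily. Then $\kappa=\sup_Ja(J)/\mathcal R(J)$ is finite. Suppose that $\kappa>24000$. Choose $J$ with $a(J)\ge\kappa\mathcal R(J)/2$, and let

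$$S=\sum_{I\in\mathcal I,\ I\subseteq J}v_I|I| .$$

If $I\not\subseteq J$ and $I^+$ meets $J$, then $I^+$ contains an endpoint of $J$. There are at most six such $I$ of each scale. By (1) and Lemma 1,

$$a(J)\le3S+6\sum_j2^{-j/2}\min\{3\cdot2^j,|J|\}\le3S+73\sqrt{|J|}\le3S+219\,\mathcal R(J).$$

It follows that

$$S\ge\kappa\,\mathcal R(J)/12. \tag{5}$$

Let $\nu=100/\kappa$. We apply Lemma 2 to the members $I$ of $\mathcal I$ contained in $J$, with

$$\beta^I=\mathbf 1_I,\qquad\varepsilon^I=\varepsilon_I\mathbf 1_I,\qquad w_I=\nu e^{-5\lambda_I^2},\qquad\delta_I=\varepsilon_I/4 .$$

Fix such an $I$. The indices $I'$ in the sum $Y^I_t$ are of two kinds.

Those with $\langle\varepsilon^I,\varepsilon^{I'}\rangle\le1$ contribute at most $e\nu a_t$ together. By the definition of $\kappa$, their total over $t\in I$ is at most

$$e\nu\kappa\,\mathcal R(I)=\frac{100e}{K}\,\varepsilon_I|I|\le\frac{\varepsilon_I|I|}8 .$$

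For any other index $I'$, let $y=\varepsilon_I\sqrt{|I'|}$ and $\lambda=\lambda_{I'}$. Since $\varepsilon_{I'}>\varepsilon_I/4$,

$$1<\langle\varepsilon^I,\varepsilon^{I'}\rangle\le y\lambda\le4\lambda^2 .$$

Its term is thus at most $\nu\varepsilon_{I'}e^{-\lambda^2}=\nu\varepsilon_I\,\lambda e^{-\lambda^2}/y$. Now $\lambda e^{-\lambda^2}\le\min\{1,\lambda^{-2}\}\le\min\{1,y^2\}$, so the term is at most $\nu\varepsilon_I\min\{y,1/y\}$. At most three $I'$ of each scale contain $t$, and within a scale $y$ varies by a factor of at most $\sqrt2$. By (1), these indices contribute at most $30\nu\varepsilon_I\le\varepsilon_I/8$ to $Y^I_t$.

Altogether $\sum_{t\in I}(\varepsilon_I-\delta_I-Y_t^I)\ge\varepsilon_I|I|/2$, and Lemma 2 yields

$$\mathcal R(J)+\frac{\nu S}K\ge\frac{\nu S}4 .$$

With (5), we get $\mathcal R(J)\ge\nu S/8\ge\frac{100}{96}\mathcal R(J)$. This contradicts $\mathcal R(J)>0$ and proves (4).

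**Step 3: conclusion.** Let $b_t=\min\{1,a_t+2^{-t}\}$, and let $I$ be any interval. If $K\mathcal R(I)>|I|/2$, there is nothing to prove.

Otherwise, the representative $I'$ of its class satisfies $\mathcal R(I')\le\mathcal R(I)$ and $|I|/2<|I'|<2|I|$. Hence $I'\in\mathcal I$, and

$$b_I\ge v_{I'}\ge(2|I|)^{-1/2}\exp\big(-10K^2\mathcal R(I)^2/|I|\big).$$

This gives

$$|I|\ln\Big(d+\frac1{|I|b_I^2}\Big)\le|I|\ln(d+2)+20K^2\mathcal R(I)^2 .$$

By Lemma 1, $5\mathcal R(I)\ge\min\{|I|,\sqrt{|I|\ln d}\}$. The minimum is the second term, because $5\mathcal R(I)<|I|$. Finally, $b(I)\le a(I)+1\le C\mathcal R(I)$ by (4) and Lemma 1. Thus $\Phi_b(I)\le C\mathcal R(I)$. ∎

## 5 Discounted regret

A *discount* is a nonzero summable sequence $\beta:\mathbb Z\to\mathbb R_+$ that is nondecreasing up to index $0$ and nonincreasing from there on. Examples are sliding windows, weights that fade into the past, and weights that fade into the future. Let $\beta^*_1\ge\beta^*_2\ge\cdots$ be its values in decreasing order. We ask for a guarantee wherever the discount is placed in time:

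$$\overline{\mathcal R}(\beta)=\sup_{T\in\mathbb Z}\mathcal R\big((\beta_{t-T})_{t\ge1}\big).$$

When $\beta$ vanishes on the positive integers, $T$ is the unknown horizon. For a constant toll $b\in(0,1]$, define

$$\gamma_b(\beta)=\sup\Bigg\{\sum_k\beta^*_k\varepsilon_k\ :\ \varepsilon_k\in[0,1],\quad\sum_{k\ge n}\varepsilon_k^2\le\ln\Big(d+\frac1{nb^2}\Big)\ \text{ for all }n\ge1\Bigg\}.$$

Let $\gamma_0(\beta)=\|\beta\|_1$ and $\Gamma_b(\beta)=b\|\beta\|_1+\gamma_b(\beta)$.

**Theorem 2.**
*(a) For every $b\in[0,1]$, one forecaster satisfies $\overline{\mathcal R}(\beta)\le C\,\Gamma_b(\beta)$ for all discounts $\beta$.*
*(b) For every forecaster there is a $b\in[0,1]$ such that $\overline{\mathcal R}(\beta)\ge c\,\Gamma_b(\beta)$ for all discounts $\beta$.*

Part (a) is trivial for $b=0$. For $b>0$, we combine the second-order weights of [21, 22] with the partition-tree prior of [23]. Let $H\ge1$ be the smallest power of two with $H\ge b^{-2}\ln d$. The forecaster restarts on each dyadic interval of length $H$, called a *block*. Rounds $t\le0$ are given zero losses.

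> **Algorithm 2 (on one block).**
>
> **Prior.** Draw an expert $\iota$ uniformly. Draw a dyadic partition of the block by recursively halving each interval of length at least $2$ with probability $1/2$. For each part $D$, independently draw $z_D\in\{0,1,2,4,\dots\}$ with probabilities $\frac12,\frac14,\frac18,\frac1{16},\dots$. For $t\in D$, set $\eta_t=\min\{1/2,z_D/\sqrt{|D|}\}$.
>
> **For** each round $t$ of the block, let $M_t=\prod_{s<t}(1+\eta_sr_{\iota,s})$, with $s$ ranging over the block, and predict
> $$\hat p_{i,t}\ \propto\ \mathbb E_{\rm prior}\big[\eta_tM_t\mathbf 1_{\{\iota=i\}}\big].$$

The recursion of [23] computes these weights with $O(d\ln^2(2H))$ operations per round. Write $R_i(D)=\sum_{t\in D}r_{i,t}$.

**Lemma 3.** *Let $\mathcal A$ be a nonempty family of disjoint dyadic intervals in a block. Let $N$ be the number of dyadic subintervals of the block that contain a member of $\mathcal A$. For every expert $i$, Algorithm 2 satisfies*

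$$\sum_{D\in\mathcal A}\frac{R_i(D)_+^2}{|D|}\le16(\ln d+5N).$$

*Proof.* Since $\sum_i\hat p_{i,t}r_{i,t}=0$, the prior mean of $M_t$ stays equal to $1$. The final value of $M$ under any single draw is therefore at most the inverse of the probability of that draw.

Let $\rho_D=R_i(D)_+/\sqrt{|D|}\le\sqrt{|D|}$. Consider the draw with $\iota=i$ that halves exactly the intervals strictly containing a member of $\mathcal A$. On the parts $D\in\mathcal A$ with $\rho_D\ge4$, take $z_D\in[\rho_D/4,\rho_D/2]$. On the other parts, take $z_D=0$.

The tree has at most $2N+1$ nodes and $N+1$ leaves, and each value $z$ has probability at least $e^{-z}/2$. Using $\ln(1+x)\ge x-x^2$, we obtain

$$\sum_{D\in\mathcal A}z_D(\rho_D-z_D-1)\le\ln d+(3N+2)\ln2 .$$

Each term on the left is at least $\rho_D^2/16-1$, and $|\mathcal A|\le N$. ∎

*Proof of Theorem 2(a).* Fix $T$, $i$ and the losses. We treat the rounds $t\le T$. The rounds $t>T$ are handled symmetrically, with prefixes in place of suffixes. Call $k=T-t+1$ the age of round $t$. Its weight is at most $\beta^*_k$.

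Partition these rounds into *cells*: the maximal dyadic intervals $B$ with $|B|\le H$ whose ages are all at least $|B|$. If $|B|<H$, maximality forces all ages in $B$ to be below $4|B|$. There are thus at most three cells of each length below $H$, and together they meet at most three blocks.

Let $R^*(B)\ge0$ be the largest regret against $i$ on a suffix of $B$, possibly empty. The weights are monotone on $B$. By summation by parts, $B$ contributes at most $R^*(B)$ times its largest weight. A suffix of $B$ is a disjoint union of dyadic intervals of distinct lengths. We can therefore find dyadic $D_{B,l}\subseteq B$ of length $2^{-l}|B|$ such that

$$R^*(B)\le\sum_{0\le l\le\log_2|B|}R_i(D_{B,l})_+ . \tag{6}$$

If $|B|=H$, Lemma 3 with $N=l+1$ gives $R^*(B)\le C\sqrt{H\ln d}$. These cells contribute at most

$$C\sqrt{H\ln d}\,\sum_{k\ge1}\beta^*_{kH}\le Cb\|\beta\|_1 .$$

For the other cells, fix $l$ and a power of two $n<H$. Consider the disjoint intervals $D_{B,l}$ with $n\le|B|<H$. At most five dyadic intervals of each length between $n$ and $H$ contain such a cell. Each cell accounts for $l$ further dyadic intervals containing $D_{B,l}$. Lemma 3 thus applies in each of the three blocks with $N\le C(l+1)\ln(d+H/n)$, and gives

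$$\sum_{n\le|B|<H}\frac{R_i(D_{B,l})_+^2}{|B|}\le C\,2^{-l}(l+1)\ln(d+H/n).$$

By (6), Minkowski's inequality and $H\le2b^{-2}\ln d$,

$$\sum_{n\le|B|<H}\frac{R^*(B)^2}{|B|}\le C\ln\Big(d+\frac1{nb^2}\Big). \tag{7}$$

For $2^j<H$, let $S_j=\sum_{|B|=2^j}R^*(B)\le3\cdot2^j$. Set $\varepsilon_k=c\,S_j2^{-j}$ for $2^{j-1}<k\le2^j$, and $\varepsilon_k=0$ for the remaining $k$. By (7), this sequence satisfies the constraints defining $\gamma_b$ when $c$ is small enough. The cells shorter than $H$ therefore contribute at most

$$\sum_j\beta^*_{2^j}S_j\le\frac2c\sum_k\beta_k^*\varepsilon_k\le\frac2c\,\gamma_b(\beta).\qquad∎$$

For the converse we need a way to split a sequence $\varepsilon$ in $[0,1]$. Suppose that its tails $\tau_n=\sum_{k\ge n}\varepsilon_k^2$ satisfy $\tau_n\le u_n+A$, where $u_n,A\ge0$. Let $\varepsilon'$ and $\varepsilon''$ be the nonnegative sequences with tails $(\tau_n-A)_+$ and $\min\{\tau_n,A\}$. They take values in $[0,1]$, and

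$$\varepsilon\le\varepsilon'+\varepsilon'',\qquad\sum_{k\ge n}(\varepsilon'_k)^2\le u_n,\qquad\sum_k(\varepsilon''_k)^2\le A. \tag{8}$$

*Proof of Theorem 2(b).*

**Step 1: the toll.** The sequence $\rho_n=\sup_{|I|=n}\mathcal R(I)$ is subadditive, so $b=\lim\rho_n/n$ exists in $[0,1]$. For an interval $I$ of length $n$, the $\ell_1$ distance between $\sum_{T\in I}\beta_{\cdot-T}$ and $\|\beta\|_1\mathbf 1_I$ is at most $2\sum_s\beta_s\min\{|s|,n\}=o(n)$. Hence $\|\beta\|_1\rho_n\le n\overline{\mathcal R}(\beta)+o(n)$, and

$$b\|\beta\|_1\le\overline{\mathcal R}(\beta). \tag{9}$$

**Step 2: a pattern and its translates.** Fix $b'>b$ and let $L=1/b'^2$. Let $\varepsilon$ be any sequence in $[0,1]$ with $\sum_{k\ge n}\varepsilon_k^2\le\ln_+(L/n)$ for all $n$. It vanishes for $k\ge L$. We will show that $G=\sum_k\beta^*_k\varepsilon_k$ satisfies

$$G/80\le\overline{\mathcal R}(\beta)+2b'\|\beta\|_1+7\|\beta\|_2. \tag{10}$$

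Sorting $\varepsilon$ cannot increase its tails or decrease $G$, so we assume it nonincreasing.

List integers by starting from $0$ and repeatedly adding the neighbor of the current interval with the larger weight. The $k$th integer listed has weight $\beta^*_k$ and absolute value below $k$. Let $f$ equal $\varepsilon_k/20$ at this integer, and $0$ at integers never listed. Then

$$\sum_t\beta_tf_t=G/20,\qquad f_t\le\varepsilon_{|t|+1}/20 .$$

We bound $c_s=\sum_tf_tf_{t+s}$. Let $n=\lfloor|s|/2\rfloor+1$. One of the indices $|t|+1$ and $|t+s|+1$ is at least $n$. Thus $c_s=0$ if $n>L$, and in general

$$400\,c_s\le2\sum_{k\ge n}\varepsilon_k^2+4\,\varepsilon_n\sum_{k\le n}\varepsilon_k .$$

Suppose that $n\le L$ and let $U=\ln(2L/n)\ge\ln 2$. For $k\le n$, monotonicity gives

$$\varepsilon_k^2\le\frac2k\ln\frac{2L}k\le\frac{8U}k\sqrt{\frac nk}.$$

Hence $\varepsilon_n\le\sqrt{2U/n}$ and $\sum_{k\le n}\varepsilon_k\le4\sqrt{8Un}$. We get $c_s\le66U/400\le U/4$, so $e^{2c_s}\le\sqrt{2L/n}$.

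Each $n$ arises from at most four values of $s$, whence $\sum_s(e^{c_s}-1)^2\le12L$. By the Cauchy–Schwarz inequality, for all $t$,

$$\sum_s\beta_{t-s}\,e^{c_s}\le Z,\qquad\text{where } Z=\|\beta\|_1+\sqrt{12L}\,\|\beta\|_2. \tag{11}$$

Take $J=[1,N]$, with $N$ so large that $\mathcal R(J)\le b'N$. We apply Lemma 2 to the translates of the pair $(\beta,f)$ for which $f$ is supported in $J$. We may assume $f\ne0$, and there are then $N'=N-O(1)$ of them as $N\to\infty$. Use $w_\theta=w=1/(2Z)$ and $\delta_\theta=0$. By (11),

$$\sum_t\beta^\theta_tY^\theta_t\le w\sum_t\beta_tf_t\sum_s\beta_{t-s}e^{c_s}\le\frac G{40}.$$

Therefore $b'N+wN'\,\overline{\mathcal R}(\beta)\ge wN'G/80$. Dividing by $wN'$ and letting $N\to\infty$ proves (10).

**Step 3: conclusion.** Lemma 1 also holds for $\overline{\mathcal R}$, as is seen by letting $T\to\infty$. In particular, $\|\beta\|_2\le3\overline{\mathcal R}(\beta)$.

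If $b=0$, let $b'\to0$ in (10). Every finitely supported $\varepsilon$ is eventually allowed, so $\|\beta\|_1\le C\overline{\mathcal R}(\beta)$.

If $b>0$, take $b'=2b$. Then $\ln\big(d+1/(nb^2)\big)\le\ln_+(L/n)+3\ln d$. Split any sequence allowed in $\gamma_b$ as in (8), with $A=3\ln d$. The contribution of $\varepsilon'$ is at most $C\overline{\mathcal R}(\beta)$ by (9) and (10). So is that of $\varepsilon''$, by Lemma 1 applied to $\varepsilon''/\sqrt3$. Together with (9), this gives $\Gamma_b(\beta)\le C\overline{\mathcal R}(\beta)$. ∎

## 6 Applications

**Strongly adaptive regret.** Theorem 1 identifies the logarithmic factor. It also shows that this factor affects most intervals, and not merely the worst one.

**Corollary 1.** *With $b_t=t^{-1/2}$, Algorithm 1 has regret at most $C\sqrt{|I|\ln(ds/|I|)}$ on every $I=[r,s]$. Conversely, suppose that a forecaster satisfies $\mathcal R([1,T])\le B$. Then there is a set of at least $0.99\,T$ rounds in $[1,T]$ such that every interval $I$ meeting this set has*

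$$\mathcal R(I)\ge c\min\Bigg\{|I|,\ \sqrt{|I|\ln\Big(d+\frac{T^2}{B^2|I|}\Big)}\Bigg\}.$$

*Proof.* For the first claim, $b(I)\le2\sqrt{|I|}$ and $b_I=s^{-1/2}$. For the second, the tolls of Theorem 1(b) satisfy $b([1,T])\le\Phi_b([1,T])\le CB$. By Markov's inequality, $b_t\le100\,CB/T$ on at least $0.99\,T$ rounds. ∎

Other tolls favor chosen moments. For a probability distribution $\pi$ on the rounds, take $b_t=\sum_s\pi_s(1+|t-s|)^{-1/2}$. Then $b(I)\le4\sqrt{|I|}$ and $b_I\ge\pi(I)/\sqrt{|I|}$. The regret on every interval is at most $C\sqrt{|I|\ln(d/\pi(I))}$.

**Testing a target.** Suppose that a bound $\phi(I)\in[0,\infty]$ is desired on each interval. One can decide whether it is feasible without searching over tolls. For a constant $A$, define

$$b^\phi_t=\sup\Big\{|I|^{-1/2}e^{-A^2\phi(I)^2/|I|}\ :\ I\ni t,\ A\phi(I)<|I|\Big\},\qquad\sup\emptyset=0 .$$

Consider the condition

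$$A\phi(J)\ge\max\Big\{b^\phi(J),\ \min\big\{|J|,\sqrt{|J|\ln d}\big\}\Big\}\qquad\text{for all intervals }J. \tag{12}$$

**Corollary 2.** *There is a universal constant $A$ with the following property. If some forecaster satisfies $\mathcal R\le\phi$, then (12) holds. If (12) holds, then some forecaster satisfies $\mathcal R\le C\phi$.*

*Proof.* Let $A$ be the inverse of the constant in Theorem 1(b). If $\mathcal R\le\phi$, then $\Phi_b\le A\phi$ for some $b$. Solving for $b_I$ on the intervals with $A\phi(I)<|I|$ gives $b\ge b^\phi$, and (12) follows. Conversely, under (12) the tolls $b_t=\max\{b_t^\phi,2^{-t}\}$ satisfy $\Phi_b\le C\phi$. ∎

**Discounting without a horizon.** We can now close the gap noted in [1].

**Corollary 3.** *For every discount $\beta$, let $b^*=\|\beta\|_2/\|\beta\|_1$. Then*

$$c\,\gamma_{b^*}(\beta)\ \le\ \inf_{\text{forecasters}}\overline{\mathcal R}(\beta)\ \le\ C\,\gamma_{b^*}(\beta)\ \le\ C\,\|\beta\|_2\sqrt{\ln\big(d+\|\beta\|_1^2/\|\beta\|_2^2\big)} .$$

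*Proof.* The choice $\varepsilon=\sqrt{\ln2}\,\beta^*/\|\beta\|_2$ shows that $\Gamma_{b^*}\le3\gamma_{b^*}$. The last inequality is Cauchy–Schwarz. By Theorem 2, it remains to check that $\Gamma_b\ge\gamma_{b^*}$ for all $b$. This is clear for $b\le b^*$. For $b=zb^*$ with $z>1$, the splitting (8) with $A=2\ln z$ gives

$$\gamma_{b^*}\le\gamma_b+\sqrt{2\ln z}\,\|\beta\|_2\le\gamma_b+z\|\beta\|_2=\Gamma_b.\qquad∎$$

As an illustration, take two experts and $\beta_k^*=k^{-a}$ for $k\le N$, with zero weights afterwards. The orders of growth in $N$ are as follows; the last column is computed in Appendix A.

| Exponent | Bound of [1], up to logarithms of $\lVert\beta\rVert_1$ | Minimax, known horizon | Minimax, unknown horizon |
|---|---|---|---|
| $0\le a<1/2$ | $N^{(1-a)/2}$ | $N^{1/2-a}$ | $N^{1/2-a}$ |
| $a=1/2$ | $N^{1/4}$ | $\sqrt{\ln N}$ | $\ln N$ |
| $1/2<a<1$ | $N^{(1-a)/2}$ | $1$ | $(\ln N)^{1-a}$ |
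| $a=1$ | $\sqrt{\ln N}$ | $1$ | $\ln\ln\ln N$ |

## 7 Refinements and extensions

The same tolls describe the frontier in three wider settings.

### 7.1 Shifting comparators

Let $\mathcal R(I,m)$ be the worst-case regret on $I$ against sequences $q_t\in\Delta_d$ whose total variation shift on $I$, as defined in [1], is at most $m$. Allowing such shifts creates no new trade-off.

**Theorem 3.** *Both parts of Theorem 1 hold for $\mathcal R(I,m)$, simultaneously for all $I$ and $m$, with $\Phi_b(I)$ replaced by $\min\{|I|,\ \Phi_b(I)+\sqrt{|I|\,m\ln d}\}$ and with another choice of the forecasters $h_D$.*

*Proof.* Take for $h_D$ the forecaster of Pasteris et al. [15], built on exponential weights. Against any sequence of experts that is constant on each part of a segmentation $I_0,\dots,I_k$ of $D$, its regret is at most

$$C\sum_j\sqrt{|I_j|\ln d}\le C\sqrt{|D|(1+k)\ln d}.$$

By optimal coupling of consecutive distributions, a sequence with shift $m_D$ on $D$ is the mean of a random sequence of experts with $m_D$ switches in expectation. By concavity, the bound holds with $m_D$ in place of $k$. The inequalities (3) do not involve the comparator. Since $\sum_D\sqrt{|D|m_D}\le\sqrt{|I|m}$ over the dyadic pieces of $I$, part (a) follows.

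For part (b), we have $\mathcal R(I,m)\ge\mathcal R(I)$. We may also cut $I$ into $\min\{|I|,\lfloor m\rfloor+1\}$ nearly equal pieces and run the construction of Lemma 1 on each. This gives $\mathcal R(I,m)\ge c\min\{|I|,\sqrt{|I|m\ln d}\}$. ∎

### 7.2 General convex sets

Let predictions lie in a compact convex subset $\mathcal S$ of a Euclidean space. Let loss vectors lie in a compact convex set $\mathcal L=-\mathcal L$. Normalize so that the maximum of $\ell^\top(p-q)$ over $\ell\in\mathcal L$ and $p,q\in\mathcal S$ equals $1$. Let $V_n$ be the minimax static regret over $n$ rounds, and let $\Phi^{(2)}_b$ be $\Phi_b$ with $d=2$.

**Theorem 4.** *Both parts of Theorem 1 hold in this setting, with $\Phi_b(I)$ replaced by $V_{|I|}+\Phi_b^{(2)}(I)$ and with forecasters $h_D$ of regret at most $2V_{|D|}$.*

The price of adaptivity is therefore the same in every such geometry.

*Proof.* Let $\mathfrak R_n=\sup\mathbb E\max_{q\in\mathcal S}\sum_{t\le n}W_t\,\ell_t^\top q$, where the $W_t$ are fair signs and the supremum is over predictable $\ell_t\in\mathcal L$. Random signs give $V_n\ge\mathfrak R_n$, and $V_n\le2\mathfrak R_n$ by [24].

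Repeat each $\ell_t$ for $k$ rounds with fresh signs, and continue according to the sign of their sum, breaking ties by the first sign. The inequalities of Jensen and Khintchine give $\mathfrak R_{kn}\ge\sqrt{k/2}\,\mathfrak R_n$. Since $V_n$ is nondecreasing, $V_n\le C\sqrt{n/N}\,V_N$ for $n\le N$. The values $V_{|D|}$ over the dyadic pieces of $I$ thus sum to at most $CV_{|I|}$. The rest of part (a) is unchanged.

For part (b), playing zero losses outside $I$ shows that $\mathcal R(I)\ge V_{|I|}$. Choose $\ell,q^+,q^-$ with $\ell^\top(q^+-q^-)=1$. Given the losses of two experts, feed the forecaster the vector $(\ell_{1,t}-\ell_{2,t})\ell$, and put weight $\ell^\top(\hat p_t-q^-)\in[0,1]$ on expert 1. The regrets against the two experts equal those against $q^+$ and $q^-$. Theorem 1(b) now applies with $d=2$. ∎

### 7.3 Hierarchical time-selection functions

The proof of Theorem 1 does not use the order in which the rounds are played. Lemmas 1 and 2 hold for arbitrary sets of rounds, and (3) only involves complete sums over $D$. We may thus relabel the rounds by any fixed bijection known to the forecaster. Theorem 1 and Corollary 2 then hold for intervals of labels.

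Consider now a finite family of finite sets of rounds, known in advance, in which any two sets are nested or disjoint. These are time-selection functions in the sense of [25]. A depth-first labeling turns all of them into intervals. Corollary 2, with $\phi=\infty$ outside the family, characterizes up to a universal factor the regret bounds that can hold on all of them together.

Our characterizations concern bounds that treat all experts alike, and they do not cover arbitrary families of time-selection functions. Lemma 2 applies to every such family, but we do not claim that it is tight beyond the cases treated here.

## A Polynomial discounts

Let $d=2$ and $L=\|\beta\|_1^2/\|\beta\|_2^2\le N$. The constraints defining $\gamma_{b^*}$ read $\sum_{k\ge n}\varepsilon_k^2\le\ln(2+L/n)$. In this appendix $N$ is large and constants may depend on $a$.

**Case $a<1/2$.** Here $L\asymp N$. Applying Cauchy–Schwarz on each range $[2^j,2^{j+1})$ gives

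$$\gamma_{b^*}\lesssim\sum_{2^j\le N}2^{j(1/2-a)}\sqrt{\ln(2+L2^{-j})}\asymp N^{1/2-a}.$$

This matches the lower bound $\gamma_{b^*}\gtrsim\|\beta\|_2$.

**Case $a=1/2$.** Here $L\asymp N/\ln N$. Cauchy–Schwarz gives $\gamma_{b^*}\lesssim\ln N$. The sequence $\varepsilon_k=1/(2\sqrt k)$ for $k\le L$ satisfies the constraints and attains this order.

**Case $1/2<a\le1$.** Let $u=\ln(2+L)$. Using $\varepsilon_k\le1$ for $k\le u$, and Cauchy–Schwarz beyond, gives

$$\gamma_{b^*}\lesssim\sum_{k\le u}k^{-a}+u^{1-a}.$$

The sequence equal to $1$ for $k\le u/2$ and to $0$ afterwards satisfies the constraints and attains this order. For $a<1$ we have $L\asymp N^{2-2a}$, and the value is of order $(\ln N)^{1-a}$. For $a=1$ we have $L\asymp\ln^2N$, and the value is of order $\ln u\asymp\ln\ln\ln N$.
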